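# Bayes risk, compression and the truncated ℓ²-norm

Claude

*Autonomous unpublished manuscript*

## Abstract

Sharp minimax constants are known for many sparse estimation problems, but Bayes risks have been evaluated mainly for product priors and special symmetric structures. We determine the Bayes risk of an arbitrary prior, with an error governed by the truncated ℓ²-norm. In the Gaussian location model it equals the distortion at which the prior's rate–distortion function has slope −1/2, up to this error and a small change in the slope. We then identify the smallest attainable loss at a typical parameter. It is the energy outside a set of coordinates that minimizes missed energy plus twice the prior surprisal of the coordinates kept. This result needs no independence, symmetry or moment assumptions, and it extends to regression with Gaussian design. Consequences include a necessary and sufficient condition for the all-or-nothing phenomenon, and a single estimator that matches the best permutation-equivariant rule at each sparse vector.

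## 1 INTRODUCTION

Sparse signals seldom have independent coordinates. Large wavelet coefficients lie along the branches of a tree, relevant predictors come in groups, and anomalies in a network form subgraphs. A prior distribution describes such structure, and its Bayes risk measures how much any method can gain from it. Worst-case theory is well developed, with sharp constants for the Gaussian location model (Donoho et al., 1992) and for regression (Su and Candès, 2016; Guo et al., 2024). Bayes risk is more delicate. It can drop abruptly as the noise decreases, possibly several times, so a bound that loses a constant factor in the noise level may say little about its size.

Dicker (2014) proposed studying Bayes risk through the truncated ℓ²-norm,

$$\|\theta\|_t^2=\sum_{i=1}^n(\theta_i^2\wedge1).$$

He obtained a lower bound for symmetric product priors with finite variance, and asked for methods that handle infinite variance and regression. Behind these questions is a more general one: given a sparse prior, what is its Bayes risk?

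This paper answers that question to first order, allowing arbitrary dependence and arbitrarily heavy tails. There are three main contributions: (i) we show that the Bayes risk can be read off the rate–distortion function of the prior; (ii) we give a noise-free formula for the optimal loss at a typical parameter, in both the location model and regression, with an estimator that attains it; and (iii) we give one estimator that attains the optimal equivariant loss at each sparse vector.

The results also clarify the role of the truncated ℓ²-norm. It bounds the discrepancy between estimation and lossy compression. Our formulas are sharp when the risk is large compared with this norm, as in the sparse minimax results above. Otherwise they show that the risk is at most of the order of the norm.

### 1.1 Overview of the paper

Section 2 introduces the models and recalls some general inequalities.

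Section 3 contains the rate–distortion formula. Earlier results for general priors give lower bounds (Chen et al., 2016), locate the mutual information within a constant factor in the noise level (Haussler and Opper, 1997), or compare risks integrated over noise levels (Khribch and Chérief-Abdellatif, 2026). Wu and Verdú (2011) relate Bayes risk to information dimension as the noise vanishes. Donoho (2002) shows that compressing the noisy data leads to twice the Bayes risk.

Section 4 contains the formula for the optimal loss. The closest work treats particular families of priors. Niles-Weed and Zadik (2020) give a sufficient condition for an all-or-nothing transition in the location model, which also covers some signals that are not sparse in our sense. In regression, Reeves et al. (2019) prove such a transition for uniformly random binary signals, and Luneau et al. (2020) find staircase risk curves for discrete product priors. Optimization over subsets of the true support appears in Scarlett and Cevher (2017) for uniformly random supports. It also appears in Mossel et al. (2023) and Lee et al. (2025) for subgraphs planted in Erdős–Rényi graphs, and the latter paper determines the risk curve for sufficiently dense subgraphs. We are not aware of an earlier formula for arbitrary sparse priors in either of our models.

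Section 5 treats adaptation, and Section 6 concludes. The proofs are in the Supplementary Material that follows the references.

## 2 PRELIMINARIES

### 2.1 Notation and Definitions

In the *location model* we observe $x=\theta+z$, where $z\sim N(0,I_n)$. In the *regression model* we observe $X$ and $y=X\theta+z$, where $X$ is an $m\times n$ matrix of independent $N(0,1/m)$ entries and $z\sim N(0,I_m)$ is independent of $X$. We refer to the location model as the case $m=\infty$, and define

$$w(h)=\begin{cases}\|h\|^2,&m=\infty,\\ m\log(1+\|h\|^2/m),&m<\infty.\end{cases}$$

For a prior $\pi$ on $\mathbb R^n$ and $\theta\sim\pi$, put

$$r(\pi)=\inf_{\hat\theta}E\|\hat\theta-\theta\|^2,\qquad s(\pi)=E\|\theta\|_t^2 .$$

Neither quantity is divided by $n$.

The vector $\theta_J$ agrees with $\theta$ on $J$ and vanishes elsewhere. Let $[\theta]\in\mathbb Z^n$ be $\theta$ rounded toward zero, and let $S=S(\theta)=\{i:|\theta_i|\ge1\}$ be its support. Then

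$$\|\theta-[\theta]\|^2\le |S|+\|\theta_{S^c}\|^2=\|\theta\|_t^2 .$$

For $a,v\in\mathbb Z^n$, write $a\preceq v$ if $a=v_J$ for some $J$. Logarithms are natural unless marked otherwise. The letters $C,c$ denote positive universal constants that may change from line to line.

### 2.2 Basic Results for Bayes Risk

In the location model, $r(\pi)$ is twice the derivative at $\gamma=1$ of the mutual information $I(\theta;\sqrt\gamma\theta+z)$ (Guo et al., 2005). The bounds of Haussler and Opper (1997) give

$$-E\log\int e^{-\gamma\|\theta-v\|^2/8}\,d\pi(v)\le I(\theta;\sqrt\gamma\theta+z)\le-E\log\int e^{-\gamma\|\theta-v\|^2/2}\,d\pi(v).$$

The two sides differ by a factor of four in $\gamma$, so they cannot locate a jump in the risk.

Another upper bound comes from compression. For $\beta>0$, let

$$F(\beta)=\inf_V\left\{2I(\theta;V)+\beta E\|\theta-V\|^2\right\},$$

where $V$ ranges over random vectors jointly distributed with $\theta$. This concave function is finite if $E\log(1+\|\theta\|)<\infty$, as one sees by taking $V=[\theta]$. Its right derivative $D(\beta)$ is the distortion at which the rate–distortion function of $\pi$ has slope $-\beta/2$. With $z$ independent of $(\theta,V)$, we have $I(\theta;x)\le I(\theta;V)+I(\theta;x\mid V)$, and the last term is at most $E\|\theta-V\|^2/2$. Hence

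$$2I(\theta;x)\le F(1).\tag{1}$$

## 3 BAYES RISK AND RATE DISTORTION

**Theorem 1.** *In the location model, let $\pi$ be any prior with $F(1)<\infty$. For every $0<\delta<1$,*

$$\sqrt{D(1+\delta)}-\frac{11\sqrt{s(\pi)}}{\delta}\le\sqrt{r(\pi)}\le\sqrt{D(1-\delta)}+\frac{11\sqrt{s(\pi)}}{\delta}.$$

By rescaling, Theorem 1 determines the whole risk curve. Suppose that priors $\pi_n$ satisfy $s(\pi_n)=o(a_n)$ and $D_n/a_n\to D_\infty$ pointwise. Then the Bayes risk at noise variance $\sigma^2$, divided by $a_n$, converges to $D_\infty(\sigma^{-2})$ at every continuity point. Since $r$ and $D$ are invariant under rigid motions, $s(\pi)$ may be computed in any orthonormal basis and about any center.

The remainder cannot be dropped. For $\pi=N(0,I_n)$ we have $r(\pi)=n/2$, whereas $D(\beta)=n(1\wedge\beta^{-1})$.

The proof reverses (1). We take a posterior draw and exchange its coordinates on $S$ with those of $\theta$. The exchange preserves the product of the two likelihoods, and it shows that the draw carries markedly less information about $\theta$ than the data do. After its false positives are deleted, the draw is a nearly optimal compression of $\theta$.

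## 4 THE OPTIMAL LOSS AT A TYPICAL PARAMETER

### 4.1 General Results

Rate–distortion functions can be hard to evaluate, so we now give an explicit formula. Let

$$Q_\pi(a)=E\left[2^{-|S|}\,1\{a\preceq[\theta]\}\right],\qquad a\in\mathbb Z^n .$$

This is the law of $[\theta]$ after each coordinate is erased independently with probability $1/2$. Define the *surprisal* of a set $J\subseteq S$ by

$$\ell_\theta(J)=\log\{1/Q_\pi([\theta]_J)\}.$$

When $|S|$ is constant, this equals a constant minus the log-probability that a fresh draw from $\pi$ agrees with $\theta$ on $J$ after rounding. Let

$$J_\beta\in\arg\min_{J\subseteq S}\left\{\beta\,w(\theta_{J^c})+2\ell_\theta(J)\right\},\qquad W_\theta(\beta)=w(\theta_{J_\beta^c}).\tag{2}$$

The estimator uses a variant of $Q_\pi$. For $v\in\mathbb Z^n$ with $j$ nonzero entries, put

$$\bar Q(v)=2^{-j-1}E\left[\binom{|S|}{j}^{-1};\ v\preceq[\theta]\right].\tag{3}$$

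Let $L(v)=\|x-v\|^2$ in the location model and $L(v)=m\log\|y-Xv\|^2$ in regression. Define

$$\hat\theta_\delta\in\arg\min_{v\in\mathbb Z^n}\left\{(1-\delta/2)L(v)+2\log\frac1{\bar Q(v)}\right\},\tag{4}$$

with ties broken uniformly at random.

**Theorem 2.** *Consider either model, and let $\theta\sim\pi$ for any prior $\pi$. Let $0<\delta,\eta\le1/2$ and $\xi\ge1$, and put $\rho=\|\theta\|_t^2+\xi$. Given any estimator $\hat\theta$, there is an event of probability at least $1-Ce^{-\xi}$ on which the condition $\rho\le c\delta\eta m$ implies*

$$w(\hat\theta-\theta)\ge(1-\eta)W_\theta(1+\delta)-\frac{C\rho}{\delta^2\eta},\tag{5}$$

$$w(\hat\theta_\delta-\theta)\le(1+\eta)W_\theta(1-\delta)+\frac{C\rho}{\delta^2\eta}.\tag{6}$$

*The same holds if each $\ell_\theta(J)$ in (2) is changed by at most $2(|S|+1)$.*

The condition on $\rho$ is void in the location model. Integrating over $\xi$ there shows that every prior satisfies

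$$(1-\eta)EW_\theta(1+\delta)-\frac{C\{s(\pi)+1\}}{\delta^2\eta}\le r(\pi)\le(1+\eta)EW_\theta(1-\delta)+\frac{C\{s(\pi)+1\}}{\delta^2\eta}.\tag{7}$$

In regression, the condition asks only that the sample size be a large multiple of $\|\theta\|_t^2+\xi$. It involves no factor of $\log n$, so it includes sample sizes at which recovery fails.

Oracle inequalities for penalized estimators (Barron and Cover, 1991; Birgé and Massart, 2001) bound the risk by a multiple of the minimum value of a criterion like (2). Theorem 2 is finer. The surprisal selects the set $J_\beta$, but only the missed energy contributes to the leading term of the loss.

The factor $\delta^{-2}$ cannot be improved. In the location model, let $\theta$ have one nonzero coordinate, placed uniformly, of size $\lambda_n+1$, where $\lambda_n=\sqrt{2\log n}$. For $\delta=1/\lambda_n$ and large $n$, we have $s(\pi)=1$ and $W_\theta(1-\delta)=0$. Yet the best guess of the position is wrong with probability tending to $P(z_1<-1)$, so $r(\pi)\ge c/\delta^2$.

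The proof has two main elements. The first is to average likelihood ratios over the randomness outside $S$, a device also used by Mossel et al. (2022) to prove the spread lemma. The second is to compare the minimum in (2) at two nearby values of $\beta$. For (5) we do this by adding a small sample, as in Guo et al. (2005), and applying Barron's (1985) pointwise coding inequality. For (6) we temper the likelihood, in the spirit of Catoni's (2007) localization.

### 4.2 Examples

#### 4.2.1 The horseshoe prior

In the location model, let the coordinates be independent with common law $\pi_1$, and put $p_j=P([\theta_1]=j)$. The minimization (2) separates over coordinates. Divide (7) by $n$ and let $n\to\infty$. The scalar Bayes risk $r(\pi_1)$ then satisfies (7) with $s(\pi)+1$ replaced by $s(\pi_1)$, and $EW_\theta(\beta)$ replaced by

$$E\left[\theta_1^2;\ \beta\theta_1^2\le2\log\frac{1+p_0}{p_{[\theta_1]}}\right].\tag{8}$$

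No moments are required.

The horseshoe prior $\pi_H$ with scale $\tau$ (Carvalho et al., 2010) has density

$$E\,\frac{\tau|z_1|}{\pi(\tau^2z_1^2+t^2)}\le\frac{\sqrt2\,\tau}{\pi^{3/2}t^2}.$$

As $\tau\to0$, the two sides are asymptotically equal, uniformly over $|t|\ge1$. Thus $s(\pi_H)=O(\tau)$, and $p_j$ is of order $\tau/j^2$ for $j\ne0$. The cutoff for $|\theta_1|$ in (8) is therefore asymptotic to $\{2\log(1/\tau)/\beta\}^{1/2}$. Letting $\tau\to0$ and then $\delta,\eta\to0$ gives

$$r(\pi_H)\sim4\pi^{-3/2}\,\tau\sqrt{\log(1/\tau)} .$$

Dicker (2014) obtained the lower bound $\tau/(1+\tau)$. Terms of order $\tau\sqrt{\log(1/\tau)}$ also occur in the frequentist bounds of van der Pas et al. (2014).

#### 4.2.2 Planted graphs

In the location model, index the coordinates by the edges of the complete graph $K_M$. Let $\theta$ equal $\tau\ge1$ on a uniformly random copy of a graph $G$ with $k$ edges, and zero elsewhere. If $\operatorname{cop}(J)$ is the number of copies of $J$ in $K_M$, then

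$$0\le\ell_\theta(J)-\log\operatorname{cop}(J)\le k\log2 .$$

Theorem 2 therefore applies with $J_\beta$ equal to the subgraph of $G$ that maximizes $\beta\tau^2|J|-2\log\operatorname{cop}(J)$. For every sequence of graphs with $\tau\to\infty$, this gives the limit of $r(\pi)/\|\theta\|^2$ away from its jumps.

For instance, let $G$ be $K_5$ together with a disjoint edge, and let $\tau^2=\gamma\log M$. The limit is $1$ for $\gamma<1$, is $1/11$ for $1<\gamma<4$, and is $0$ for $\gamma>4$.

#### 4.2.3 All-or-nothing transitions

Let $\theta=\tau1_S$, where $S$ is uniform on an arbitrary family $\mathcal F_n$ of $k$-element sets. Put $H=\log|\mathcal F_n|$ and $q(J)=P(J\subseteq S)$, and assume $H/k\to\infty$. In the location model, let $\psi(t)=t$. In regression, fix $\nu=\|\theta\|^2/m>0$ and let $\psi(t)=\log(1+\nu t)/\log(1+\nu)$.

Choose $\tau$ (and, in regression, $m$) so that $w(\theta)/(2H)\to\gamma>0$. Call the sequence of families *all-or-nothing* if $r(\pi)/\|\theta\|^2$ tends to $1$ for every $\gamma<1$ and to $0$ for every $\gamma>1$.

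**Corollary 1.** *In either model, the sequence is all-or-nothing if and only if*

$$\min_{J\subseteq S}\left\{\psi\left(1-\frac{|J|}k\right)+\frac{\log\{1/q(J)\}}H\right\}\to1\quad\text{in probability.}\tag{9}$$

For the family of all $k$-element sets with $k=o(n)$, we have $q(J)\le(k/n)^{|J|}$ and $H\sim k\log(n/k)$. Since $\psi(t)\ge t$ on $[0,1]$, condition (9) holds. The transition in regression therefore occurs at $m=2k\log(n/k)/\log(1+\nu)$, for every $k=o(n)$ and every fixed $\nu$. Reeves et al. (2019) established this threshold for $k$ below $\sqrt n$ and sufficiently large, possibly diverging, $\nu$.

## 5 ADAPTIVE ESTIMATION

The estimator (4) depends on the prior. When the coordinates play symmetric roles, one choice of weights suffices. Let $\hat\theta^\circ_\delta$ be the estimator (4) with $\bar Q$ replaced by

$$Q^\circ(v)=2^{-j-1}\binom nj^{-1}\prod_{i:v_i\ne0}\frac1{4v_i^2},\qquad j=\|v\|_0 .$$

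Define $W^\circ_\theta$ by (2) with $\ell_\theta(J)=\log\binom n{|J|}$. The set $J_\beta$ then consists of the largest coordinates of $\theta$ in absolute value. An estimator is *permutation-equivariant* if permuting the coordinates of $x$, or the columns of $X$, permutes the estimate in the same way.

**Theorem 3.** *Consider either model and fix $\theta\in\mathbb R^n$. Let $\delta,\eta,\xi$ be as in Theorem 2, put $\rho=\sum_i\log(1+\theta_i^2)+\xi$, and suppose that $\rho\le c\delta\eta m$. Let $\hat\theta$ be any permutation-equivariant estimator. With $P_\theta$-probability at least $1-Ce^{-\xi}$, the bounds (5) and (6) hold with $W^\circ_\theta$ in place of $W_\theta$ and $\hat\theta^\circ_\delta$ in place of $\hat\theta_\delta$.*

The competitor $\hat\theta$ may be designed with full knowledge of the unordered entries of $\theta$. Adaptive minimax results (Abramovich et al., 2006; Dicker, 2014) compare maximal risks over balls, whereas Theorem 3 makes the comparison at each vector.

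Jiang and Zhang (2009) match the best separable rule in the location model. They need neither sparsity nor the slack $\delta$, but their ratio optimality requires the total oracle risk to exceed a power of $\log n$. Theorem 3 is informative even for a single nonzero coordinate, and it covers all equivariant rules and regression.

## 6 Conclusions

Up to an error controlled by the truncated ℓ²-norm, the Bayes risk of any prior is determined by a compression problem. That problem reduces to the subset selection (2), which also gives the optimal loss at a typical parameter in regression.

The formulas do not resolve risks of order $s(\pi)$, or the behavior inside a critical window. The estimator (4) need not be computationally tractable. Correlated designs and non-Gaussian noise are not treated here.

# SUPPLEMENTARY MATERIAL

## A Proof of Theorem 1

Write $r=r(\pi)$ and $s=s(\pi)$. Let $\varphi$ be the standard Gaussian density and $f$ the marginal density of $x$. Let $\theta'$ be a posterior draw, conditionally independent of $\theta$ given $x$. Put

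$$S'=S(\theta'),\quad z'=x-\theta',\quad h=(\theta-\theta')_S,\quad A=E\|h\|^2 .$$

The pairs $(\theta,z)$ and $(\theta',z')$ are exchangeable, and $\theta-\theta'=z'-z$. Hence $A<\infty$ and $2r=E\|\theta-\theta'\|^2$.

*Step 1: comparison of $A$ and $r$.* By inclusion–exclusion and exchangeability,

$$2r=2A-E\|(z'-z)_{S\cap S'}\|^2+E\|(\theta-\theta')_{(S\cup S')^c}\|^2 .$$

The first expectation is at most $4E\|z_S\|^2=4E|S|$. The second is at most $4E\|\theta_{S^c}\|^2$. Thus $|r-A|\le2s$.

*Step 2: exchanging coordinates.* With respect to $\pi\otimes\pi\otimes dx$, the triple $(\theta,\theta',x)$ has density

$$\frac{\varphi(x-\theta)\varphi(x-\theta')}{f(x)}=\varphi(x-\theta_S-\theta'_{S^c})\,\frac{\varphi(z+h)}{f(x)} .$$

The first factor on the right is itself a probability density, under which $(\theta,\theta')\sim\pi\otimes\pi$. Data processing for relative entropy gives

$$I(\theta;\theta')\le E\log\frac{\varphi(z+h)}{f(x)}=I(\theta;x)-\frac A2-E\langle z_S,h\rangle .$$

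By (1) and Cauchy–Schwarz, $2I(\theta;\theta')\le F(1)-A+2\sqrt{sA}$.

*Step 3: compression.* Let $V=\theta'_{S\cap S'}$. Given $\theta'$, this vector takes at most $2^{|S'|}$ values, so $I(\theta;V)\le I(\theta;\theta')+s\log2$. Also,

$$\theta-V=h+\theta'_{S\setminus S'}+\theta_{S^c},$$

which gives $E\|\theta-V\|^2\le(\sqrt A+\sqrt{2s})^2$. Consequently, for $0<\beta\le2$,

$$F(\beta)\le F(1)+(\beta-1)A+8\sqrt{sA}+6s .$$

Take $\beta=1\pm\delta$ and use the concavity of $F$ to obtain

$$D(1+\delta)\le A+\frac{8\sqrt{sA}+6s}\delta,\qquad A\le D(1-\delta)+\frac{8\sqrt{sA}+6s}\delta .$$

Completing squares gives

$$\sqrt{D(1+\delta)}\le\sqrt A+4\sqrt s/\delta,\qquad \sqrt A\le\sqrt{D(1-\delta)}+9\sqrt s/\delta .$$

By Step 1, $|\sqrt r-\sqrt A|\le\sqrt{2s}$, and the theorem follows. ∎

## B A General Statement

From now on, $u=[\theta]$. Let $N=N(\theta)\ge|S|$ be a measurable integer-valued function. A *weight* is a nonnegative function on $\mathbb Z^n$ with sum at most one. A weight $Q$ is a *code* for $(\pi,N)$ if

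$$P(a\preceq u,\ N=k)\le4^{k+1}Q(a)\quad\text{for all }a\in\mathbb Z^n,\ k\ge0.\tag{10}$$

In particular, almost surely $Q(u_J)>0$ for all $J$. A weight is *hereditary* if

$$\sum_{v\succeq a}Q(v)\le2^{\|a\|_0+1}Q(a)\quad\text{for all }a.\tag{11}$$

**Proposition 1.** *Let $Q$ be a code and $\bar Q$ a hereditary code for $(\pi,N)$. Suppose that $|\ell_\theta(J)+\log Q(u_J)|\le2(N+1)$ for all $J\subseteq S$. Define $W_\theta$ and $\hat\theta_\delta$ by (2) and (4). Then (5) and (6) hold as stated in Theorem 2, with $\rho=\|\theta\|_t^2+N+\xi$.*

*Proof of Theorem 2.* Take $N=|S|\le\|\theta\|_t^2$, $Q=Q_\pi$, and $\bar Q$ as in (3). Both are weights, and both satisfy (10) because $\binom kj\le2^k$. Property (11) for $\bar Q$ follows by taking $K=|S|$ in

$$\sum_{d=0}^{K-j}2^{-d}\frac{\binom{K-j}d}{\binom K{j+d}}=\binom Kj^{-1}\sum_{d=0}^{K-j}2^{-d}\binom{j+d}d\le2^{j+1}\binom Kj^{-1}.\tag{12}$$

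Now apply Proposition 1. ∎

*Proof of Theorem 3.* Since $\sum_{t\in\mathbb Z\setminus\{0\}}(4t^2)^{-1}<1$, the function $Q^\circ$ is a weight. It is hereditary by (12) with $K=n$.

Let $\pi$ be the law of a uniformly random permutation of the fixed vector, and put

$$N=\Big\lceil\sum_{i\in S}\log_2(4u_i^2)\Big\rceil\ge2|S| .$$

Suppose that $a$ has $j$ nonzero entries and $P(a\preceq u)>0$. Then

$$P(a\preceq u)\le2^{|S|}\binom nj^{-1},\qquad 2^{-|S|-1-N}\binom nj^{-1}\le Q^\circ(a)\le\binom nj^{-1}.$$

So Proposition 1 applies with $Q=\bar Q=Q^\circ$ and $\ell_\theta(J)=\log\binom n{|J|}$. Moreover, $\|\theta\|_t^2+N\le1+C\sum_i\log(1+\theta_i^2)$. Both estimators are equivariant, so the law of each loss is the same at every permutation of $\theta$. The bounds under $\pi$ therefore hold at the fixed vector. ∎

## C Two Lemmas

Set

$$\varepsilon=\delta\eta/48,\qquad\alpha=1-\delta/2,\qquad\lambda=\delta/8 .$$

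Throughout, we consider only parameters with $\rho\le c\delta\eta m$. For small enough $c$, this ensures that $4\rho/\varepsilon\le m$, that $\delta m\ge8$, and that $\rho/m$ is below any required universal constant.

Let $\Psi(\beta)$ be the minimum value in (2). Inserting each minimizer into the other criterion shows that, for $\beta<\beta'$,

$$(\beta'-\beta)W_\theta(\beta')\le\Psi(\beta')-\Psi(\beta)\le(\beta'-\beta)W_\theta(\beta).\tag{13}$$

In particular, $W_\theta$ is nonincreasing.

As a function of $\|h\|$, the quantity $\sqrt{w(h)}$ is increasing, and its ratio to $\|h\|$ is nonincreasing and at most one. Hence $\sqrt{w(h+e)}\le\sqrt{w(h)}+\|e\|$, and

$$w(h+e)\le(1+\varepsilon)w(h)+2\rho/\varepsilon\quad\text{whenever }\|e\|^2\le\rho.\tag{14}$$

The first lemma concerns only the prior.

**Lemma 1.** *Let $Q_1$ be a code and $Q_2$ any weight. For $v,a\in\mathbb Z^n$, put $\Pi(v,a)=\prod_i\{1+(v_i-a_i)^2\}$. With probability at least $1-e^{-\xi}$, every $v$ with support $J\subseteq S$ satisfies*

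$$Q_2(v)\le e^{C\rho}\,Q_1(u_J)\,\Pi(v,u_J).\tag{15}$$

*If $Q_1=Q$, then on the same event, for every $\beta>\varepsilon$,*

$$\sum_{\operatorname{supp}v\subseteq S}Q_2(v)e^{-\beta w(\theta-v)/2}\le\exp\{-\Psi(\beta-\varepsilon)/2+C\rho/\varepsilon\}.\tag{16}$$

*Proof.* Since $\sum_{t\in\mathbb Z}(1+t^2)^{-1}<4$, the function

$$Q_3(a)=4^{-\|a\|_0}\sum_{v:\ \operatorname{supp}v=\operatorname{supp}a}\frac{Q_2(v)}{\Pi(v,a)}$$

is a weight. By (10) and a union bound over $a$,

$$P\left\{N=k,\ Q_1(a)<8^{-k-1}e^{-\xi}Q_3(a)\text{ for some }a\preceq u\right\}\le2^{-k-1}e^{-\xi}.$$

Summing over $k\ge0$ proves (15).

For (16), fix $v$ with support $J\subseteq S$. Put $t=\|\theta-v\|$ and $M=4\rho/\varepsilon\le m$. We have $1+(v_i-u_i)^2\le3\{1+(v_i-\theta_i)^2\}$, and $k\log(1+t^2/k)$ increases in $k$. Jensen's inequality therefore gives

$$\begin{aligned}\log\Pi(v,u_J)&\le\rho\log3+\rho\log(1+t^2/\rho)\\&\le\rho\log(12/\varepsilon)+(\varepsilon/4)M\log(1+t^2/M)\\&\le C\rho/\varepsilon+\varepsilon w(\theta-v)/4 .\end{aligned}$$

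In (15), write $\Pi=\Pi^2/\Pi$ and apply this bound to the numerator. Since $w(\theta-v)\ge w(\theta_{J^c})$, the term indexed by $v$ in (16) is at most

$$\Pi(v,u_J)^{-1}\exp\{-\Psi(\beta-\varepsilon)/2+C\rho/\varepsilon\}.$$

Finally, $\sum_v\Pi(v,u_{\operatorname{supp}v})^{-1}\le\sum_{J\subseteq S}4^{|J|}=5^{|S|}$. ∎

The second lemma concerns the data, with $\theta$ fixed. A *sample of size $b$* is $\sqrt b\,\theta+z$ in the location model. In regression it consists of $bm$ rows, still with $N(0,1/m)$ design entries, where $bm$ is an integer. Let $p_\theta$ be its density, conditional on the design in regression. Define

$$\Delta_b(h)=\begin{cases}\|z+\sqrt b\,h\|^2-\|z\|^2,&m=\infty,\\ bm\log(\|z+Xh\|^2/\|z\|^2),&m<\infty.\end{cases}$$

Thus $L(v)-L(\theta)=\Delta_1(\theta-v)$. Let $\mathcal G$ be the σ-field generated by $z_S$ in the location model, and by $z$ and the columns of $X$ indexed by $S$ in regression.

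**Lemma 2.** *Each of the following holds with probability at least $1-Ce^{-\xi}$.*

*(a) If $1\le b\le2$ and $\mathcal E$ is a fixed subspace of dimension at most $\rho$, then for all $h\in\mathcal E$,*

$$|\Delta_b(h)-bw(h)|\le\varepsilon w(h)+C\rho/\varepsilon .$$

*(b) If $1\le b\le2$, then for all $v\in\mathbb R^n$,*

$$E[p_v/p_\theta\mid\mathcal G]\le\exp\{-(b-\varepsilon)w((\theta-v)_S)/2+C\rho/\varepsilon\}.$$

*(c) For all $v\in\mathbb R^n$,*

$$E\left[e^{-\alpha\Delta_1(\theta-v)/2+\lambda w(\theta-v)/2}\mid\mathcal G\right]\le\exp\{-(\alpha-\lambda-\varepsilon)w((\theta-v)_S)/2+C\rho/\varepsilon\}.$$

*(d) If $0<b\le1$ and $v$ is fixed, then*

$$2\log(p_\theta/g_v)\le(b+\varepsilon)w(\theta-v)+C\rho/\varepsilon,$$

*where $g_v$ is a probability density for a sample of size $b$, defined below, that does not depend on $\theta$.*

*Proof.* In (b) and (c), write $h=(\theta-v)_S$ and $e=(\theta-v)_{S^c}$. We work on the event in (a) for $\mathcal E=\mathbb R^S$, which belongs to $\mathcal G$.

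*Location model.* We have $\Delta_b(h)-b\|h\|^2=2\sqrt b\langle z,h\rangle$. The projection of $z$ on $\mathcal E$ has norm at most $\sqrt\rho+\sqrt{2\xi}$ with probability at least $1-e^{-\xi}$. This gives (a).

The conditional expectation in (b) equals $e^{-\Delta_b(h)/2}$. The one in (c) equals

$$\exp\left\{-\alpha\Delta_1(h)/2+\lambda\|h\|^2/2-[\alpha(1-\alpha)-\lambda]\|e\|^2/2\right\},$$

and $\lambda\le\alpha(1-\alpha)$. So both parts follow from (a). For (d), take $g_v=p_v$ and use a Gaussian tail bound.

*Regression, part (a).* Identify $\mathcal E$ with $\mathbb R^d$. The matrix $G=[z,\sqrt m\,X|_{\mathcal E}]$ has independent standard Gaussian entries. With probability at least $1-2e^{-\xi}$, its singular values lie within $\sqrt{d+1}+\sqrt{2\xi}$ of $\sqrt{bm}$ (Davidson and Szarek, 2001). On this event,

$$\|G^\top G/(bm)-I\|_{\rm op}\le\kappa:=C\sqrt{\rho/m}\le1/2.\tag{17}$$

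Put $V=1+\|h\|^2/m$ and $\omega_h=V^{-1/2}(1,h/\sqrt m)$. Then $\omega_h$ is a unit vector, $z+Xh=\sqrt V\,G\omega_h$, and

$$\|\omega_h-\omega_0\|^2=2(1-V^{-1/2})\le\log V=w(h)/m .$$

It follows that

$$|\Delta_b(h)-bw(h)|=bm\left|\log\frac{\|G\omega_h\|^2}{\|G\omega_0\|^2}\right|\le4bm\kappa\|\omega_h-\omega_0\|\le C\sqrt{\rho\,w(h)},$$

which proves (a).

*Part (b).* Given $\mathcal G$, the vector $Xe$ is $N(0,\sigma^2I)$ with $\sigma^2=\|e\|^2/m$. So $E[p_v\mid\mathcal G]$ is the $N(0,(1+\sigma^2)I)$ density evaluated at $z+Xh$. Maximizing over all variances gives

$$E[p_v/p_\theta\mid\mathcal G]\le\exp\left\{-\Delta_b(h)/2+(bm/2)(\zeta-1-\log\zeta)\right\},\qquad\zeta=\|z\|^2/(bm).$$

By (17), $\zeta-1-\log\zeta\le\kappa^2$. Now apply (a).

*Part (c).* For a fixed nonzero $q\in\mathbb R^m$, a standard Gaussian $Z\in\mathbb R^m$ and $0<a\le m/2-1$, we claim that

$$E\|q+\sigma Z\|^{-2a}\le\{\|q\|^2+(m-2a-2)\sigma^2\}^{-a}.\tag{18}$$

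Write $\|y\|^{-2a}=c_a\int_0^\infty t^{a-1}e^{-t\|y\|^2/2}dt$, take the Gaussian expectation, and substitute $\mu=t/(1+t\sigma^2)$. The left side of (18) becomes

$$c_a\int_0^{1/\sigma^2}\mu^{a-1}(1-\mu\sigma^2)^{m/2-a-1}e^{-\mu\|q\|^2/2}\,d\mu .$$

The inequality $1-\mu\sigma^2\le e^{-\mu\sigma^2}$ proves the claim.

Apply (18) with $q=z+Xh$, $\sigma^2=\|e\|^2/m$ and $a=\alpha m/2$. By (17), $\|q\|^2\le3mV/2$. Also $m-2a-2\ge\delta m/4$. Hence

$$E[e^{-\alpha\Delta_1(\theta-v)/2}\mid\mathcal G]\le e^{-\alpha\Delta_1(h)/2}\left(1+\frac{\delta\sigma^2}{6V}\right)^{-\alpha m/2}\le e^{-\alpha\Delta_1(h)/2}\left(1+\frac{\sigma^2}V\right)^{-\lambda m/2}.$$

The last step uses $(1+t)^{\delta/6}\le1+\delta t/6$ and $\alpha\delta/6\ge\lambda$. Since $m\log(1+\sigma^2/V)=w(\theta-v)-w(h)$, part (c) follows from (a).

*Part (d).* Let $g_v$ be the mixture of $N(Xv,e^{j/m}I)$ over $j=0,1,\ldots$, with weights $\{(j+1)(j+2)\}^{-1}$. Now put $h=\theta-v$, $w=w(h)$ and $V=e^{w/m}$. Keeping only the term $j=\lceil w\rceil$ gives

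$$2\log(p_\theta/g_v)\le4\log(w+3)+b(w+1)+\left\{\|z+Xh\|^2/V-\|z\|^2\right\}.$$

Each row contributes to the braces a Gaussian quadratic form with eigenvalues $\pm(1-1/V)^{1/2}$. The braced term is thus distributed as $(1-1/V)^{1/2}$ times the difference of two independent $\chi^2_{bm}$ variables. That difference is at most $4\sqrt{bm\xi}+2\xi$ with probability at least $1-2e^{-\xi}$ (Laurent and Massart, 2000).

Since $1-1/V\le1\wedge(w/m)$, the braced term is then at most $4\sqrt{\xi w}+2\xi$. Both this quantity and $4\log(w+3)$ are at most $\varepsilon w/2+C\xi/\varepsilon$. ∎

## D Proof of Proposition 1

We discard a bounded number of events, each of probability at most $Ce^{-\xi}$.

*Lower bound.* By conditioning on any randomization, we may assume that $\hat\theta$ is a function of the data. Put $\delta'=\delta$ if $m=\infty$ and $\delta'=\lfloor\delta m\rfloor/m$ otherwise, so that $\delta/2\le\delta'\le\delta$. Add a second sample of size $\delta'$, conditionally independent of the first given $\theta$. The combined data have the likelihood ratios of a sample of size $b=1+\delta'$. Let $p_\theta$ now be their joint density, and define

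$$f_k=\int_{N(\theta')=k}p_{\theta'}\,d\pi(\theta'),\qquad \hat p=\Big\{\sum_vQ(v)\,g_v(\text{first sample})\Big\}\,g_{\hat\theta}(\text{second sample}).$$

The function $\hat p$ integrates to at most one, so

$$P(N=k,\ \hat p>2^{k+1}e^\xi f_k)\le2^{-k-1}e^{-\xi}.$$

After summing over $k$, we may assume that

$$\hat p\le e^{C\rho}f_N.\tag{19}$$

Condition on $\theta$. For any $\theta'$, the vectors $(\theta-\theta')_S$ and $\theta-[\theta']_S$ differ by a vector of squared norm at most $\|\theta\|_t^2$. Also, $[\theta']_S=v$ implies $v\preceq[\theta']$. Apply Markov's inequality conditionally on $\mathcal G$, followed by Lemma 2(b), (14) and (10). Together with (16) for $Q_2=Q$, this gives

$$\frac{f_N}{p_\theta}\le e^{C\rho/\varepsilon}\sum_{\operatorname{supp}v\subseteq S}Q(v)e^{-(b-3\varepsilon)w(\theta-v)/2}\le\exp\{-\Psi(b-4\varepsilon)/2+C\rho/\varepsilon\}.\tag{20}$$

To bound $\hat p$ from below, keep only the term $v=u_J$ with $J=J_{1+3\varepsilon}$. Apply Lemma 2(d) to the first sample at this $v$. Then condition on the first sample and apply it to the second at $v=\hat\theta$. Using (14) to replace $\theta-u_J$ by $\theta_{J^c}$, we obtain

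$$2\log(p_\theta/\hat p)\le\Psi(1+3\varepsilon)+(\delta'+\varepsilon)w(\hat\theta-\theta)+C\rho/\varepsilon.\tag{21}$$

Combining (19)–(21) with (13) yields

$$(\delta'+\varepsilon)w(\hat\theta-\theta)+C\rho/\varepsilon\ge\Psi(1+\delta'-4\varepsilon)-\Psi(1+3\varepsilon)\ge(\delta'-7\varepsilon)W_\theta(1+\delta).$$

Since $8\varepsilon/\delta'\le\eta$, this proves (5).

*Upper bound.* The series $\sum_v\bar Q(v)e^{-\alpha L(v)/2}$ has finite expectation given $\theta$. In regression this uses $\alpha<1$. So the minimum in (4) is almost surely attained, at finitely many points. Let

$$T=\sum_v\bar Q(v)\exp\{-\alpha\Delta_1(\theta-v)/2+\lambda w(\theta-v)/2\}.$$

Apply Markov's inequality conditionally on $\theta$ and $\mathcal G$, then Lemma 2(c) and (14). Group the terms by $a=v_S$ and use (11). Together with (16) for $Q_2=\bar Q$, this gives

$$T\le e^{C\rho/\varepsilon}\sum_{\operatorname{supp}a\subseteq S}\bar Q(a)e^{-(\alpha-\lambda-2\varepsilon)w(\theta-a)/2}\le\exp\{-\Psi(\alpha-\lambda-3\varepsilon)/2+C\rho/\varepsilon\}.\tag{22}$$

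For a lower bound on $T$, keep only the term $v=\hat\theta_\delta$. By (4), with $J=J_{\alpha+3\varepsilon}$,

$$T\ge e^{\lambda w(\hat\theta_\delta-\theta)/2}\,\bar Q(u_J)\,e^{-\alpha\Delta_1(\theta-u_J)/2}.$$

Inequality (15), with $Q_1=\bar Q$, $Q_2=Q$ and $v=u_J$, gives $\bar Q(u_J)\ge e^{-C\rho}Q(u_J)$. Apply Lemma 2(a) to the line spanned by $\theta-u_J$, and then (14). We find that

$$T\ge\exp\{\lambda w(\hat\theta_\delta-\theta)/2-\Psi(\alpha+3\varepsilon)/2-C\rho/\varepsilon\}.\tag{23}$$

Since $\alpha-\lambda-3\varepsilon>1-\delta$, inequalities (22), (23) and (13) imply

$$\lambda\,w(\hat\theta_\delta-\theta)\le(\lambda+6\varepsilon)W_\theta(1-\delta)+C\rho/\varepsilon .$$

As $6\varepsilon/\lambda=\eta$, this proves (6). ∎

## E Proof of Corollary 1

In both models $\tau\to\infty$. So eventually $\|\theta\|_t^2=k$ and $\ell_\theta(J)=\log\{1/q(J)\}+k\log2$. Put

$$\psi_J=\psi(1-|J|/k),\qquad l_J=\log\{1/q(J)\}/H,\qquad g=\beta w(\theta)/(2H),$$

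and let $\Gamma$ be the minimum in (9). Then $J_\beta$ minimizes $g\psi_J+l_J$, and $W_\theta(\beta)=w(\theta)\psi_{J_\beta}$. Also $w(h)/w(\theta)=\psi(\|h\|^2/\|\theta\|^2)$ for every $h$.

We apply Theorem 2 with $\xi=\sqrt H$ and fixed $\delta,\eta$, so that $\rho=o(H)$. The condition $\rho\le c\delta\eta m$ then holds eventually. Projecting $\hat\theta_\delta$ onto the ball of radius $\|\theta\|$ does not increase its loss and makes the relative loss bounded. Bounds in probability therefore transfer to $r(\pi)/\|\theta\|^2$. This ratio is at most one, by comparison with the zero estimator.

Suppose that $\Gamma\to1$ in probability. Comparison with $J=\emptyset$ and $J=S$ gives

$$\Gamma+(g-1)\psi_{J_\beta}\le g\psi_{J_\beta}+l_{J_\beta}\le g\wedge1 .$$

Hence $\psi_{J_\beta}\to1$ in probability if $\beta\gamma<1$, and $\psi_{J_\beta}\to0$ if $\beta\gamma>1$. Apply (5) or (6) with $\delta$ small, and let $\eta\to0$. This proves sufficiency.

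Conversely, suppose that (9) fails. Since $\Gamma\le1$, there is $0<a<1/2$ such that $P(\Gamma\le1-2a)\ge a$ along a subsequence. Choose $\gamma<1$ and $\delta$ with $(1-\delta)\gamma>1-a$, and take $\beta=1-\delta$. Eventually $1-a\le g\le1$, so

$$g\psi_{J_\beta}\le\min_J(g\psi_J+l_J)\le\Gamma .$$

Thus $\psi_{J_\beta}\le(1-2a)/(1-a)<1$ with probability at least $a$, while $\psi_{J_\beta}\le1$ always. By (6) with $\eta$ small, $r(\pi)/\|\theta\|^2$ stays bounded away from one along the subsequence. The sequence is therefore not all-or-nothing. ∎
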